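# Large-Cluster k-Median from a Constant-Size Sample: A One-or-Two Law for Absolute and Orthogonally Invariant Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well k-Median can be approximated by reading a number of points that depends on neither the size $n$ of the data set nor its dimension. Medians may lie anywhere in a normed space, and each cluster of some optimal solution is assumed to hold at least $\beta n/k$ points. We settle the question for every family of absolute norms on vectors or orthogonally invariant norms on real matrices. The infimum of the attainable ratios is 2 if the family contains almost isometric copies of $\ell_\infty^m$ for all $m$, and it is 1 otherwise. For norms of these kinds that have cotype $q$ with a fixed constant, $\tilde O(k/(\beta\epsilon^{q+1}))$ uniform samples give a $(1+\epsilon)$-approximation with probability $9/10$. This is optimal up to logarithms for the worst such norm when $k\ge3$ and $\beta\le1/6$. The result covers the trace norm, where a nearly optimal solution for the sample can be far from optimal for the data. The law is false for general norms.

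**Keywords:** clustering, sampling, sublinear, cotype, trace norm

## 1. Introduction

When a data set is too large to read, the natural way to cluster it is to cluster a random sample. This can fail if a few distant points deserve a cluster of their own. Meyerson, O'Callaghan, and Plotkin (2004) showed that, for constant-factor approximation, nothing else can go wrong. If every optimal cluster is large, then in any metric space a k-Median solution within a constant factor of optimal can be found in time independent of the size of the data.

Their analysis gives up a factor of 2 at the outset, because it draws the medians from the sample. In Euclidean space this loss is avoidable. We determine when it is avoidable for a class of norms that includes the usual vector and matrix norms.

*Different notions of distance.* A norm on vectors is *absolute* if it depends only on the absolute values of the coordinates. The $\ell_p$ norms, their weighted and nested versions, Orlicz norms and top-$j$ norms are absolute. A norm on real matrices is *orthogonally invariant* if it depends only on the singular values. Examples are the Schatten norms, which include the trace (nuclear) norm and the spectral norm.

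*The k-median problem.* Given a multiset $N$ of $n$ points in a finite-dimensional normed space $X$, we seek a set $K\subseteq X$ of at most $k$ medians that minimizes
$$f^N(K)=\sum_{x\in N}d(x,K),\qquad d(x,K)=\min_{c\in K}\|x-c\|.$$
The medians need not be data points. We call $N$ *$\beta$-balanced* if every cluster of some optimal solution has at least $\beta n/k$ points.

*Running in sublinear time.* Mishra, Oblinger, and Pitt (2001), Czumaj and Sohler (2007) and Ben-David (2007) analyzed uniform sampling with an additive error that depends on the diameter. For balanced Euclidean data, Huang, Jiang, and Lou (2023) obtained ratio $1+\epsilon$ from $\tilde O(k^2/(\beta\epsilon^3))$ samples. Klochkov, Kroshnin, and Zhivotovskiy (2021) proved related bounds for k-Means. Carmel and Krauthgamer (2026) showed that $O(\epsilon^{-2})$ samples suffice for one median in $\ell_p$ with $1\le p\le2$, and they treated larger $k$ under a separation assumption.

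For one median, mirror descent also gives dimension-free bounds in uniformly convex spaces (Srebro, Sridharan, & Tewari, 2011). Bounds for one median are in turn the basis of the linear-time schemes of Kumar, Sabharwal, and Sen (2010) and Ackermann, Blömer, and Sohler (2010).

These sampling bounds rest on uniform convergence of sample costs or on uniform convexity. The trace norm has neither property (see Fact 7.2). To our knowledge, no dimension-free ratio below 2 was known for it, even when $k=1$.

*Techniques and their sources.* We form candidate medians by averaging solutions over all subsets of a few sample points. This is bagging (Breiman, 1996). Soloff, Barber, and Willett (2024) showed that bagging is stable in Hilbert space, and stability is a standard route to generalization (Shalev-Shwartz et al., 2010).

In a space that contains $\ell_1^m$, bagging need not be stable. In the same vein, dimension-free Helly theorems for arbitrary convex sets hold only in spaces of nontrivial type (Ivanov, 2026). Our main observation is that a median can always be compressed into a matrix interval determined by the points it serves, and that bagging is stable on such an interval under the weaker hypothesis of finite cotype. The stability proof adapts two arguments of Pisier (1986, 1989).

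For general $k$ we combine sample compression (Littlestone & Warmuth, 1986) with chaining. Our candidates approximate a median from one side only, and local optimality supplies the other side. Carmon, Livni, and Yehudayoff (2023) use one-sided errors to a similar end in convex optimization. Our main lower bound adapts a construction of Feldman (2016).

*Overview.* Section 2 collects definitions and standard facts, and Section 3 states the results. Section 4 proves the stability of averaging. Section 5 gives the approximation scheme, and Section 6 gives a version whose time is polynomial in $k$. Section 7 proves the lower bounds.

## 2. Preliminaries

*Ideal spaces.* One definition covers both kinds of norms. Let $\mathcal A$ be the algebra of all real block-diagonal matrices with prescribed square block sizes. Write $\mathbf 1$ for its identity and $\|\cdot\|_{op}$ for the spectral norm. A *contraction* is an element of spectral norm at most 1.

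**Definition 1.** A norm on $\mathcal A$ is *ideal* if $\|axb\|\le\|a\|_{op}\|x\|\|b\|_{op}$ for all $a,x,b\in\mathcal A$. An *ideal space* is the range $X$ of a linear projection $\Pi$ of norm one on such an algebra.

Every contraction is an average of orthogonal elements of $\mathcal A$. So a norm is ideal exactly when multiplication by orthogonal elements, on either side, preserves it. Blocks of size one give the absolute norms. A single block gives the orthogonally invariant norms on square matrices.

Rectangular blocks are covered as well. Pad them with zeros, let $\Pi$ erase the padding, and extend the norm by $\max_{U,V}\|\Pi(UxV)\|$, where $U,V\in\mathcal A$ are orthogonal.

For $x\in\mathcal A$ put $[x]=(x^Tx)^{1/2}+(xx^T)^{1/2}$. The singular value decomposition gives $\|[x]\|\le2\|x\|$. For a positive semidefinite $P\in\mathcal A$, define the *interval*
$$I(P)=\left\{x\in\mathcal A:\begin{pmatrix}P&x\\x^T&P\end{pmatrix}\succeq0\right\}.$$

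**Fact 2.1.** *Let $P,Q\succeq0$ belong to an algebra with an ideal norm.*

*(a) $I(P)=\{P^{1/2}yP^{1/2}:\|y\|_{op}\le1\}$.*

*(b) $I(P)+I(Q)\subseteq I(P+Q)$, and $aI(P)a^T\subseteq I(aPa^T)$ for all $a$. Also $x\in I([x])$ for all $x$.*

*(c) If $P\preceq Q$, then $P^{1/2}=aQ^{1/2}$ for a contraction $a$, and $\|P\|\le\|Q\|$.*

*(d) If $\begin{pmatrix}P&x\\x^T&Q\end{pmatrix}\succeq0$, then $\|x\|\le\sqrt{\|P\|\|Q\|}$.*

**Proof:** Part (a) is standard (Bhatia, 2007, Section 1.3). Part (b) follows from the definition and the singular value decomposition. For (c), multiply $P^{1/2}$ by the pseudoinverse of $Q^{1/2}$ to get $a$. Then $P=aQa^T$.

For (d), write $x=UH$ with $U$ orthogonal and $H\succeq0$. Multiplying the block matrix by $(U^T,-\mathbf 1)$ on the left and by its transpose on the right gives $2H\preceq U^TPU+Q$. Hence $2\|x\|\le\|P\|+\|Q\|$. Now replace $(P,Q)$ by $(\lambda P,Q/\lambda)$ and optimize $\lambda>0$. □

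*Cotype.* Let $2\le q<\infty$ and $\kappa\ge1$. A space has *cotype $q$ with constant $\kappa$* if all finite families in it satisfy
$$\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le\kappa\,\mathbf E\Big\|\sum_i\sigma_ix_i\Big\|,$$
where the $\sigma_i$ are independent uniform signs. For $1\le p<\infty$, the $\ell_p$ and Schatten-$p$ norms have cotype $\max(2,p)$, with a constant independent of the dimension (Tomczak-Jaegermann, 1974).

A family of spaces *contains cubes* if, for every $m$ and $\zeta>0$, some member $X$ admits a linear map $J:\mathbb R^m\to X$ with $\|v\|_\infty\le\|Jv\|\le(1+\zeta)\|v\|_\infty$. We use the theorem of Maurey and Pisier (1976) in its uniform form.

**Fact 2.2.** *If a family of normed spaces does not contain cubes, then there are $q<\infty$ and $\kappa$ such that every member has cotype $q$ with constant $\kappa$.*

*Subroutine running times.* We count real arithmetic operations, singular value decompositions, evaluations of $\Pi$ and of the norm, and draws of a uniform data point.

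Section 6 calls an approximation algorithm for *discrete* metric k-Median, in which the permitted medians form an explicit list. Polynomial-time ratios of $2+\epsilon$ (Cohen-Addad et al., 2025) and $1.95$ (Buhai et al., 2026) are available, and a preprint of OpenAI (2026) gives $1+2/e+\epsilon$. Standard rounding reduces real distances to small integers at an arbitrarily small loss (Cohen-Addad et al., 2025, Lemma 1.4).

## 3. Our results

Fix $k\ge1$, $0<\beta\le1$ and a family $\mathcal F$ of finite-dimensional normed spaces. Call a ratio $\alpha\ge1$ *attainable* if there is a number $s$ with the following property. For every $X\in\mathcal F$, some randomized algorithm reads at most $s$ points of any $\beta$-balanced data set in $X$ and returns an $\alpha$-approximation with probability at least $9/10$. The *threshold* of $\mathcal F$ is the infimum of the attainable ratios.

**Theorem 1.** *For all $k$ and $\beta$, a family of ideal spaces has threshold 2 if it contains cubes, and threshold 1 otherwise.*

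For example, as the dimension varies, the $\ell_p$ and Schatten-$p$ norms have threshold 1 for each fixed $p<\infty$. The maximum norm and the spectral norm have threshold 2. Some symmetry assumption is necessary, since Fact 7.1 gives norms of cotype 2 with threshold 2.

The positive half of Theorem 1 has the following quantitative form. The implied constants depend only on $q$ and $\kappa$.

**Theorem 2.** *Let $X$ be an ideal space of cotype $q$ with constant $\kappa$, and let $0<\epsilon\le1/2$. For $\beta$-balanced data in $X$, a uniform sample of size*
$$s=O\Big(\frac{k}{\beta\epsilon^{q+1}}\log^{q+3}\frac{k}{\beta\epsilon}\Big)$$
*suffices to find a $(1+\epsilon)$-approximation with probability at least $9/10$. The running time is $s^{O(k\epsilon^{-q}\log^q(1/\epsilon))}\operatorname{poly}(\dim\mathcal A)$.*

For the trace norm the sample size is $\tilde O(k/(\beta\epsilon^3))$. Even in Euclidean space, this improves the bound of Huang et al. by a factor of $k$, up to logarithms.

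**Theorem 3.** *Fix $q$, $\kappa$ and $\epsilon>0$, and suppose that discrete metric k-Median has a polynomial-time $\alpha$-approximation for a constant $\alpha$. Then for $\beta$-balanced data in an ideal space of cotype $q$ with constant $\kappa$, an $(\alpha+\epsilon)$-approximation can be found with probability at least $9/10$ in time $\operatorname{poly}(k/\beta,\dim\mathcal A)$.*

Thus ratios below 2 are attainable in time polynomial in $k$ and independent of $n$. The degree of the polynomial depends on $\epsilon$, $q$ and $\kappa$.

**Theorem 4.** *Fix $q\ge2$. Let $k\ge3$ and $\beta\le1/6$, and let $\epsilon$ be sufficiently small. There is an absolute norm of cotype $q$ with constant 33 for which the following holds. Any algorithm that finds a $(1+\epsilon)$-approximation with probability $9/10$ on all $\beta$-balanced data sets must read $\Omega(k/(\beta\epsilon^{q+1}))$ points.*

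Theorem 2 is therefore tight for the class of norms it covers. We do not claim that the exponent $q+1$ is the right one for each individual norm.

## 4. Averaging in ideal spaces

In this section and the next, $X=\Pi\mathcal A$ is an ideal space of cotype $q$ with constant $\kappa$. No cotype assumption is made on $\mathcal A$.

We first compress a median into an interval, at almost no cost to the points that generate the interval.

**Lemma 1.** *Let $c\in X$, $\rho\succeq0$ and $D>0$. There is $c'\in\Pi I(D\rho)$ with $\|c'\|\le\|c\|$ such that every $x\in X\cap I(\rho)$ satisfies*
$$\|x-c'\|\le\|x-c\|+3\sqrt{\|c\|\|\rho\|/D}.$$

**Proof:** Put $R=D\rho$ and $G=R+[c]$. By Fact 2.1(c), $R^{1/2}=BG^{1/2}$ for a contraction $B$. Let $c'=\Pi(BcB^T)$, so that $\|c'\|\le\|c\|$. Since $B[c]B^T\preceq BGB^T=R$, Fact 2.1(b) gives $c'\in\Pi I(R)$.

Let $E=G^{1/2}-R^{1/2}$. It is positive semidefinite, because the square root is operator monotone. We have
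$$[c]=E^2+ER^{1/2}+R^{1/2}E.$$
In a blockwise eigenbasis of $E$, the diagonal part of $[c]$ therefore dominates $E^2$. Taking the diagonal part is an average of conjugations by sign matrices, so it does not increase the norm. Hence $\|E^2\|\le2\|c\|$. (This is a case of the inequality of Birman, Koplienko, and Solomyak, 1975.)

Since $(\mathbf 1-B)G^{1/2}=E$ and $\rho\preceq G/D$, we have $(\mathbf 1-B)\rho(\mathbf 1-B)^T\preceq E^2/D$. By Fact 2.1(d), both $(\mathbf 1-B)x$ and $x(\mathbf 1-B)^T$ have norm at most $\sqrt{2\|c\|\|\rho\|/D}$. To finish, apply $\Pi$ to the identity
$$x-BcB^T=B(x-c)B^T+(\mathbf 1-B)x+Bx(\mathbf 1-B)^T.\qquad\square$$

The next lemma is a form of the factorization theorem of Pisier (1986). We include a proof along his lines.

**Lemma 2.** *Let $T:(\mathcal A,\|\cdot\|_{op})\to X$ be linear. There is a Euclidean seminorm $|\cdot|\le\|\cdot\|_{op}$ on $\mathcal A$ such that, for all $y$,*
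$$\|Ty\|\le5\kappa\|T\|\,\|y\|_{op}^{1-1/q}\,|y|^{1/q}.$$

**Proof:** Say that a finite family $(y_i)$ *fits in* $P$ if $y_i\in I(P_i)$ for some $P_i\succeq0$ with $\sum P_i\preceq P$. Let $\pi$ be the supremum of $(\sum\|Ty_i\|^q)^{1/q}$ over families that fit in $\mathbf 1$. All signed sums of such a family are contractions, so $\pi\le\kappa\|T\|$. We may assume $T\ne0$ and scale it so that $\pi=1$.

Fix $\zeta>0$. By duality there are functionals $\xi_1,\dots,\xi_r$ on $X$, with $\sum\|\xi_i\|^{q/(q-1)}=1$, such that
$$V(P)=\max\Big\{\sum_{i\le r}\xi_i(Ty_i):(y_i)_{i\le r}\text{ fits in }P\Big\}$$
satisfies $1-\zeta\le V(\mathbf 1)\le1$. The function $V$ is nonnegative, positively homogeneous and superadditive, hence concave. A supporting hyperplane at $\mathbf 1$ gives a linear functional $\varphi$ on symmetric matrices with $\varphi(\mathbf 1)=V(\mathbf 1)$ and $\varphi\ge V\ge0$ on the positive cone.

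Let $(y_i)$ attain $V(\mathbf 1)$. For symmetric $a\in\mathcal A$, put $b(a)=\sum\xi_i(T(ay_ia))$. The family $(ay_ia)$ and its negative both fit in $a^2$, so $-\varphi(a^2)\le b(a)\le\varphi(a^2)$.

The quadratic form $\varphi(a^2)-b(a)$ is thus nonnegative, and it vanishes at $\mathbf 1$. It therefore has the same value at $\mathbf 1-h$ as at $h$, and this value is at most $2\varphi(h^2)$. For $0\preceq h\preceq\mathbf 1$ we obtain
$$b(\mathbf 1-h)\ge\varphi(\mathbf 1)-2\varphi(h)-\varphi(h^2)\ge1-\zeta-3\varphi(h).$$

Let $g\in I(h)$. Since $(\mathbf 1-h)^2+h\preceq\mathbf 1$, the family consisting of $g$ and the matrices $(\mathbf 1-h)y_i(\mathbf 1-h)$ fits in $\mathbf 1$. By Hölder's inequality,
$$\|Tg\|^q\le1-\big(b(\mathbf 1-h)^+\big)^q\le q(\zeta+3\varphi(h)).$$
Let $\zeta\to0$ and pass to a convergent subsequence of the functionals $\varphi$. The limit is positive, has $\varphi(\mathbf 1)=1$, and satisfies $\|Tg\|^q\le3q\varphi(h)$ for all such $g$ and $h$.

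Define $|y|^2=\varphi(y^Ty+yy^T)/2$. If $\|y\|_{op}=1$, take $g=y/2$ and $h=[y]/2$. Cauchy–Schwarz gives $\varphi(h)\le|y|$, so $\|Ty\|\le2(3q)^{1/q}|y|^{1/q}\le5|y|^{1/q}$. The lemma follows by homogeneity. □

For a function $F$ on $\{-1,1\}^m$, write $\hat F(i)=\mathbf E[\sigma_iF(\sigma)]$. This vector measures how much the $i$th bit moves the average of $F$. The next lemma bounds it when $F$ takes values in an interval. Because $\ell$ is free, the size of the interval will cost only a logarithm.

**Lemma 3.** *Let $F:\{-1,1\}^m\to\Pi I(R)$ satisfy $\|F(\sigma)\|\le\delta$ for all $\sigma$. For every integer $\ell\ge1$,*
$$\frac1m\sum_i\|\hat F(i)\|\le\kappa m^{-1/q}\Big(2\ell\delta+5\kappa\|R\|(2\ell+m)(\ell2^{-\ell})^{1/q}\Big).$$

**Proof:** We use the kernel from Pisier's bound on the Rademacher projection (Pisier, 1989, Chapter 2). By Bernstein's inequality, a polynomial $p$ of degree at most $\ell$ satisfies $|p'(0)|\le2\ell\max_{[-1/2,1/2]}|p|$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2\ell$, such that $\int p\,d\nu=p'(0)$ for all these $p$. Its moments of order above $\ell$ have absolute value at most $\ell2^{-\ell}$.

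For $|z|\le1$, multiplying each degree-$j$ Fourier coefficient by $z^j$ amounts to averaging over random bit flips. Let $L$ be the integral of these operators against $\nu$. Then $L$ increases the maximum of any norm by a factor of at most $2\ell$. It keeps degree 1 and annihilates all other degrees up to $\ell$.

Let $Ty=\Pi(R^{1/2}yR^{1/2})$, so that $\|T\|\le\|R\|$ by Fact 2.1. Write $F(\sigma)=Ty(\sigma)$ with contractions $y(\sigma)$, and put
$$Z(\sigma)=(Ly)(\sigma)-\sum_i\sigma_i\hat y(i).$$
Then $\|Z(\sigma)\|_{op}\le2\ell+m$. Only degrees above $\ell$ occur in $Z$, so Parseval's identity for the seminorm of Lemma 2 gives $\mathbf E|Z|^2\le(\ell2^{-\ell})^2$. Hence
$$\mathbf E\Big\|\sum_i\sigma_i\hat F(i)\Big\|\le\mathbf E\|LF\|+\mathbf E\|TZ\|\le2\ell\delta+5\kappa\|R\|(2\ell+m)(\ell2^{-\ell})^{1/q}.$$
Now apply the cotype inequality and Hölder's inequality. □

## 5. k-Median algorithm

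The algorithm generates a list of candidate medians from a sample. It then selects at most $k$ of them by minimizing a penalized sample cost.

### 5.1. Notation

**Definition 2.** $S$ is a list of $s$ independent uniform points of $N$. Subsets of $S$ are sets of positions in this list. $K^*$ is an optimal solution whose clusters each have at least $\beta n/k$ points. For a function $h$ on $X$, put
$$\Delta(h)=\frac sn\sum_{x\in N}h(x)-\sum_{x\in S}h(x).$$

**Definition 3.** For $0<u\le1$, let $m(u)=\lceil Au^{-q}\ln^q(e/u)\rceil$, where $A=A(q,\kappa)\ge1$ is fixed in Lemma 4. The algorithm has a parameter $0<\eta\le1$. Set
$$\gamma=\eta/C_0,\qquad M=m(\gamma),\qquad t=\lceil(M/\gamma)\ln^3s\rceil,$$
where $C_0\ge1$ is an absolute constant fixed in Lemma 7. The sample size $s$ is the least integer with $s\ge100$ and $s\ge2kt/\beta$.

Note that $\gamma M\ge1$, $t\ge\gamma^{-2}$ and $s\ge4/\gamma$.

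**Definition 4.** Let $p(c)$ be the sum of the distances from $c$ to its $t$ nearest sample points. The *penalized cost* of $K$ is
$$\Phi(K)=f^S(K)+\eta\sum_{c\in K}p(c).$$

### 5.2. Generation of candidates

**Definition 5.** The candidates of *order* 0 are the sample points. A candidate of order $m\ge1$ is specified by the following data:

- an anchor $a\in S$ and a radius $\delta=j\|a-b\|/s>0$, with $b\in S$ and $j\in\{1,\dots,s\}$;
- a list of $m$ pairs $(x_i,r_i)$, where $x_i\in S$, $\|x_i-a\|\le s\delta$, and $r_i=\|x_i-a\|+j_i\delta/s$ with $j_i\in\{-s,\dots,s\}$.

Translate so that $a=0$. For each sublist $J$, put $\rho_J=\sum_{i\in J}[x_i]$. Let $w(J)$ solve, to within an additive $\delta$, the convex program
$$\min\Big\{\sum_{i\in J}(\|x_i-w\|-r_i)^+:\ w\in\Pi I(m^2\rho_J),\ \|w\|\le\delta\Big\}.$$
The solution is chosen by a deterministic rule that sees only $a$, $\delta$, $m$ and the pairs in $J$. The candidate is the average of the $2^m$ points $w(J)$.

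In the variable $y$ of Fact 2.1(a), the feasible region lies in the spectral unit ball and contains the spectral ball of radius $1/(2m^3s)$. The objective is $2m^4s\delta$-Lipschitz. So the ellipsoid method solves each program in time polynomial in $m$, $s$ and $\dim\mathcal A$.

The next lemma says that any median can be replaced by a candidate that harms its points only slightly on average. No credit is taken for the points that it helps.

**Lemma 4.** *Let $c\in X$, let $Q\subseteq S$ be nonempty, and let $\mu$ be the mean distance from $Q$ to $c$. For $4/s\le u\le1$, there is a candidate $c'$ of order at most $m(u)$ with $\|c'-c\|\le3\mu$ and*
$$\sum_{x\in Q}(\|x-c'\|-\|x-c\|)^+\le u\mu|Q|.$$

**Proof:** Let $a$ be a point of $Q$ nearest to $c$, and let $b$ be a point of $Q$ farthest from $a$. Then $\|a-c\|\le\mu$. If $\|a-b\|\le\|a-c\|$, then $c'=a$ harms no point of $Q$.

Otherwise, let $\delta$ be the least positive multiple of $\|a-b\|/s$ that is at least $\|a-c\|$. Since $\|a-b\|\le|Q|\mu\le s\mu$, we have $\delta\le2\mu$. Every candidate with this anchor and radius is within $3\mu$ of $c$. Translate so that $a=0$. For $x\in Q$, round $\|x-c\|$ up to the nearest permitted value $r(x)$. This adds at most $\delta/s\le u\mu/2$.

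Put $m=m(u)$, and draw $x_0,\dots,x_m$ independently and uniformly from $Q$. Let $L_i(w)=(\|x_i-w\|-r(x_i))^+$ and $\rho=\sum_{i=0}^m[x_i]$. Since $\mathbf E\|x_i\|\le2\mu$, we have $\mathbf E\|\rho\|\le8m\mu$.

For $\sigma\in\{-1,1\}^{m+1}$, let $F(\sigma)=w(J)$, where $J$ lists the pairs $(x_i,r(x_i))$ with $\sigma_i=1$ and the rule for order $m$ is used. Let $c_i^+$ and $c_i^-$ be the averages of $F$ over $\sigma_i=1$ and over $\sigma_i=-1$. Then $c_i^+-c_i^-=2\hat F(i)$. Moreover, $c_i^-$ is exactly the candidate specified by the $m$ pairs other than the $i$th.

By Lemma 1, the program for $J$ has a feasible point at which each $L_i$ with $i\in J$ is at most $3\sqrt{\delta\|\rho\|}/m$. By convexity of the $L_i$,
$$\sum_iL_i(c_i^+)\le2\,\mathbf E_\sigma\sum_{i:\sigma_i=1}L_i(F(\sigma))\le\frac{6(m+1)}{m}\sqrt{\delta\|\rho\|}+2\delta.$$

The values of $F$ lie in $\Pi I(m^2\rho)$ and have norm at most $\delta$. Apply Lemma 3, taking $\ell$ to be a sufficiently large multiple of $\ln(em)$, depending on $q$ and $\kappa$. Use $L_i(c_i^-)\le L_i(c_i^+)+2\|\hat F(i)\|$ and take expectations over the points $x_i$. This gives
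$$\mathbf E\,\frac1{m+1}\sum_iL_i(c_i^-)\le\frac{24\mu}{\sqrt m}+\frac{4\mu}{m}+O_{q,\kappa}\big(\mu m^{-1/q}\ln(em)\big).$$
The right side is at most $u\mu/2$ if $A$ is large enough.

The candidate $c_i^-$ is independent of $x_i$. So the left side is the expectation, for a random candidate $c'$ of order $m$, of the mean of $(\|x-c'\|-r(x))^+$ over $Q$. Some candidate does no worse than this expectation. Adding the rounding error proves the lemma. □

### 5.3. Estimation of solution quality

All constants in this subsection are absolute.

A *description* names some medians to delete from $K^*$ and some candidates to add, leaving a nonempty set. It is a string of sample positions, integers and separators, over an alphabet of size $O(s)$. A deletion takes $O(1)$ symbols, and a candidate of order $m$ takes $O(m+1)$. Descriptions are used only in the analysis.

**Lemma 5.** *With probability at least $1-1/s$, the following holds for all pairs of sets $K',K''$ that have descriptions. If the total length of the descriptions is $\ell$ and $h=d(\cdot,K')-d(\cdot,K'')$, then*
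$$\Delta(h)\le O\Big(\Big(\ell\ln s\sum_{x\in S}h(x)^2\Big)^{1/2}+\ell\ln s\,\max_{x\in N}|h(x)|\Big).$$

**Proof:** Fix the two strings, and condition on the at most $\ell$ sample points that they mention. This fixes $h$ and $b=\max_N|h|$. We may assume $b>0$, and hence $\ell\ge1$.

For $0<\lambda\le1/(2b)$, we have $e^{-\lambda h-\lambda^2h^2}\le1-\lambda h$ on $N$. Multiply over the remaining, independent sample points and apply Markov's inequality. For any $L>0$, with probability at least $1-e^{-L}$,
$$\Delta(h)\le\lambda\sum_Sh^2+L/\lambda+2b\ell.$$
The last term accounts for the conditioned points.

Take $L$ to be a large constant times $\ell\ln s$. A union bound then covers all $\ell$, all $s^{O(\ell)}$ pairs of strings, and the values $\lambda=2^{-j}/b$ for $1\le j\le s$. Since $\sum_Sh^2\le sb^2$, one of these values is within a factor 2 of $\min\{1/(2b),(L/\sum_Sh^2)^{1/2}\}$. That value gives the bound. □

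Call the sample *good* if the conclusion of Lemma 5 holds and every cluster of $K^*$ has at least $t$ sample points. By the Chernoff bound, the second condition fails with probability at most $ke^{-t/4}\le1/s$. So the sample is good with probability at least $1-2/s$.

Call a nonempty list $K$ of candidates of order at most $M$ *reduced* if replacing any one of them by a candidate of smaller order increases $\Phi$. Put
$$W=f^S(K)+f^S(K^*)+\sum_{c\in K}p(c).$$
A reduced list has a short approximate description at every scale.

**Lemma 6.** *Suppose that the sample is good and $K$ is reduced. For every $\theta>0$ there is a set $K_\theta$ such that:*

1. *$K_\theta$ has a description of length $O(\gamma MW/(t\theta))$, and $K_\theta=K^*$ if $\theta>2W/t$;*
2. *$|d(x,K_\theta)-d(x,K)|\le5\theta/\gamma$ for all $x\in X$;*
3. *$\sum_{x\in S}(d(x,K_\theta)-d(x,K))^2\le19\theta W$.*

**Proof:** Assign each sample point to a nearest member of $K$. Let $Q_c$ be the union of the points assigned to $c$ and the $t$ sample points nearest to $c$. Let $\mu_c$ be the mean distance from $Q_c$ to $c$. Then
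$$t\sum_c\mu_c\le\sum_c|Q_c|\mu_c\le W,\qquad p(c)\le t\mu_c.\tag{1}$$
Call $c$ *wide* if $\mu_c>\theta$, and *narrow* otherwise. The set $K_\theta$ has three parts.

*Optimal medians.* Keep the members of $K^*$ that are within $3\theta$ of $K$. The cluster of any other member has at least $t$ sample points, each with $d(x,K)+d(x,K^*)>3\theta$. So at most $W/(3t\theta)$ members are deleted.

*Narrow medians.* Among the narrow medians farther than $3\theta$ from $K^*$, choose a maximal set with pairwise distances above $4\theta$. For each chosen median, add its nearest sample point, which is within $\theta$ of it.

By (1), each chosen median has at least $t/2$ sample points within distance $2\theta$. These groups of points are disjoint and lie farther than $\theta$ from $K^*$. So at most $2W/(t\theta)$ points are added. Every narrow median $c$ now satisfies
$$d(c,K_\theta)\le\min\{5\theta,\ 2d(c,K^*)\}.\tag{2}$$

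*Wide medians.* For each wide $c$, add a candidate $c'$, chosen as follows. Let $u=\theta/\mu_c$. If $u>\gamma$ and the order of $c$ exceeds $m(u)$, take $c'$ from Lemma 4 applied to $Q_c$. Otherwise take $c'=c$.

In both cases $\|c'-c\|\le\min\{3\mu_c,3\theta/\gamma\}$. Since $vm(v)\le2\gamma M$ for $\gamma\le v\le1$, the order of $c'$ is at most $m(\max\{u,\gamma\})\le2\gamma M\mu_c/\theta$.

These counts and (1) give property 1. Property 2 holds because every member of either of $K$ and $K_\theta$ is within $5\theta/\gamma$ of the other set.

For property 3, define for each wide $c$
$$\mathrm{loss}_c(x)=(\|x-c'\|-\|x-c\|)^+,\qquad\mathrm{gain}_c(x)=(d(x,K)-\|x-c'\|)^+.$$
Both functions are at most $3\mu_c$, and both vanish if $c'=c$. Otherwise, Lemma 4 gives $\sum_{Q_c}\mathrm{loss}_c\le\theta|Q_c|$.

Replacing $c$ alone by $c'$ changes $f^S(K)$ by at most $\sum_{Q_c}\mathrm{loss}_c-\sum_S\mathrm{gain}_c$. It changes the penalty by at most $\sum_{Q_c}\mathrm{loss}_c$. Since $K$ is reduced, it follows that
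$$\sum_S\mathrm{gain}_c\le2\theta|Q_c|.$$

Now take $x\in S$, assigned to $c$, and put $e(x)=d(x,K_\theta)-d(x,K)$.

- If $e(x)>0$ and $c$ is wide, then $e(x)\le\mathrm{loss}_c(x)$.
- If $e(x)>0$ and $c$ is narrow, then (2) gives $e(x)^2\le10\theta(d(x,K)+d(x,K^*))$.
- If $e(x)<0$, consider the member of $K_\theta$ nearest to $x$. If it belongs to one of the first two parts, then $-e(x)\le\min\{3\theta,d(x,K)\}$. Otherwise $-e(x)$ is one of the gains at $x$.

Summing these bounds and using (1),
$$\sum_Se(x)^2\le10\theta W+\sum_{c\text{ wide}}3\mu_c\cdot3\theta|Q_c|\le19\theta W.\qquad\square$$

**Lemma 7.** *If the sample is good and $K$ is reduced, then*
$$\frac sn\big(f^N(K)-f^N(K^*)\big)\le(1+\eta)\Phi(K)-(1-\eta)f^S(K^*).$$

**Proof:** If $W=0$, then $K\supseteq K^*$ and the claim is immediate. Otherwise let $\theta_j=2^j\gamma^2W/s$ for $j\ge0$, and put $H_j=d(\cdot,K_{\theta_j})$. Since $t\gamma^2\ge1$, we reach $H_j=d(\cdot,K^*)$ after $O(\ln s)$ steps.

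By property 2, $\Delta(d(\cdot,K)-H_0)\le10\gamma W$. For $h=H_j-H_{j+1}$, Lemma 6 and the choice of $t$ give
$$\ell\ln s=O\Big(\frac{\gamma^2W}{\theta_j\ln^2s}\Big),\qquad\sum_Sh^2=O(\theta_jW),\qquad\max|h|=O(\theta_j/\gamma).$$
Lemma 5 then gives $\Delta(h)\le O(\gamma W/\ln s)$. Summing over $j$, we obtain
$$\Delta\big(d(\cdot,K)-d(\cdot,K^*)\big)\le C_0\gamma W$$
for an absolute constant $C_0\ge1$. This is the constant used in Definition 3, so $C_0\gamma=\eta$. Expanding $\Delta$ and $W$ proves the lemma. □

### 5.4. Combining the two steps

**Algorithm Average-k-Median**

1. Draw the sample $S$.
2. Compute all candidates of order at most $M$.
3. Find a list $K$ of at most $k$ candidates that minimizes $\Phi$.
4. While some member of $K$ can be replaced by a candidate of smaller order without increasing $\Phi$, replace it.
5. Return $K$.

Step 4 makes at most $kM$ replacements, and it leaves $K$ reduced.

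**Proof of Theorem 2:** Suppose the sample is good. Apply Lemma 4 with $u=\gamma$ to each optimal median and the sample points of its cluster. Each resulting candidate serves those points at no more than $1+\gamma$ times their cost under $K^*$. There are at least $t$ such points, so the value of $p$ at the candidate is at most its cost on them. The resulting list $K^\circ$ therefore satisfies
$$f^S(K^\circ)\le(1+\eta)f^S(K^*),\qquad\sum_{c\in K^\circ}p(c)\le(1+\eta)f^S(K^*).\tag{3}$$
Hence $\Phi(K)\le(1+\eta)^2f^S(K^*)$, and Lemma 7 gives
$$\frac sn\big(f^N(K)-f^N(K^*)\big)\le8\eta f^S(K^*).$$

By Markov's inequality, $f^S(K^*)\le20(s/n)f^N(K^*)$ with probability at least $0.95$. Take $\eta=\epsilon/160$. The algorithm then succeeds with probability at least $0.95-2/s>0.9$.

Definition 3 gives the stated sample size. There are $s^{O(M)}$ candidates, and each requires at most $2^M$ convex programs. Exhaustive search in Step 3 gives the stated running time. □

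## 6. A faster algorithm

If Step 3 is only approximate, we can no longer afford the factor 20 from Markov's inequality. We remove it by taking a minimum over independent samples, in the spirit of the estimator of Meyerson et al. (2004).

**Lemma 8.** *Let $\alpha'\ge1$ and $0<\zeta\le1$. Suppose Step 3 is replaced by a procedure that, on every good sample, finds at most $k$ candidates with $(1+\eta)\Phi(K)\le\alpha'f^S(K^*)$. Run the algorithm $r=\lceil8/\zeta\rceil$ times independently, and keep the output with the least $\Phi$ on its own sample. With probability at least $0.98-2r/s$,*
$$f^N(K)\le\big(1+(1+\zeta)(\alpha'-1+\eta)\big)f^N(K^*).$$

**Proof:** All the samples are good with probability at least $1-2r/s$. By Markov's inequality, some sample has $f^S(K^*)\le(1+\zeta)(s/n)f^N(K^*)$, except with probability $(1+\zeta)^{-r}<0.02$. If both events occur, the output that we keep satisfies
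$$(1+\eta)\Phi(K)\le\alpha'(1+\zeta)\frac snf^N(K^*).$$
On its own sample, $f^S(K^*)\ge(1+\eta)\Phi(K)/\alpha'$. So Lemma 7 gives
$$\frac sn\big(f^N(K)-f^N(K^*)\big)\le(1+\eta)\Phi(K)\Big(1-\frac{1-\eta}{\alpha'}\Big).$$
Combine the two inequalities. □

**Proof of Theorem 3:** For each value $\tau$ that $p$ takes on the candidates, run the discrete algorithm with clients $S$ and permitted medians $\{c:p(c)\le\tau\}$. Keep the solution with the least $\Phi$.

Consider $\tau=\max_{c\in K^\circ}p(c)$. By (3), this run gives
$$\Phi(K)\le(\alpha+k\eta)(1+\eta)f^S(K^*).$$
Apply Lemma 8 with $\alpha'=(\alpha+k\eta)(1+\eta)^2$. Take $\zeta$ to be a small constant times $\epsilon/\alpha$, and take $\eta=\zeta/k$. Then the ratio is at most $\alpha+\epsilon$. Since $s\ge\zeta^{-2}$, we also have $2r/s\le0.05$. A randomized subroutine can be repeated until its total failure probability is below $0.01$.

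The smaller value of $\eta$ must not be allowed to increase the order of the candidates, which has to stay constant for the time to be polynomial. So we generate only the candidates of order at most $m(\zeta)\le M$, while keeping $\gamma$, $M$, $t$ and $s$ as in Definition 3.

Lemmas 5–7 still apply, because being reduced involves only candidates of smaller order. We construct $K^\circ$ with $u=\zeta$, which replaces $1+\eta$ by $1+\zeta$ in (3). The argument above then holds with $\alpha'=(\alpha+\zeta)(1+\zeta)^2$, and the ratio is still at most $\alpha+\epsilon$. There are now $s^{O(m(\zeta))}=\operatorname{poly}(k/\beta)$ candidates. □

The same argument gives the familiar factor 2 in purely multiplicative form.

**Fact 6.1.** *Every family of normed spaces has threshold at most 2.*

**Proof:** Use only the candidates of order 0, and set $M=\lceil1/\gamma\rceil$. Lemma 6 then always takes $c'=c$, so Lemmas 5–8 need only the triangle inequality.

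Replace each optimal median by the nearest sample point of its own cluster. This at most doubles the cost of each sample cluster, so $\min\Phi\le2(1+\eta)f^S(K^*)$. Apply Lemma 8 with $\alpha'=2(1+\eta)^2$ and $\zeta=\eta$, and let $\eta$ tend to 0. □

## 7. Lower bounds

The algorithms in this section may know the norm, choose their queries adaptively, and use unlimited time.

*Spaces that contain cubes.*

**Lemma 9.** *Suppose $X$ has vectors $z_1,\dots,z_m$ and functionals $g_1,\dots,g_m$ of norm at most 1, with $g_i(z_i)=2$. Suppose that for every $\sigma\in\{-1,1\}^m$, the points $\sigma_iz_i$ lie in a common ball of radius $1+\zeta$. Then for every $k$, any algorithm that reads $s$ points has ratio at least $2(1-s/m)/(1+\zeta)$, with probability at least $1/2$, on some 1-balanced data set.*

**Proof:** Choose $\sigma$ uniformly. The data are the $m$ points $\sigma_iz_i$, together with $m$ copies of each of $k-1$ locations that are very far from the origin and from each other. The data set is 1-balanced, and its optimal cost is at most $(1+\zeta)m$.

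Let $c$ be the output median nearest the origin. If the cost is below $2m$, each remote location has its own median, and $c$ serves all the points $\sigma_iz_i$. The cost is then at least $\sum(2-\sigma_ig_i(c))$, where the sum is over the unread indices.

Given everything the algorithm has seen, the unread signs are independent and uniform. So this sum is at least $2(m-s)$ with probability at least $1/2$. Averaging over $\sigma$ gives the required data set. □

**Proof of Theorem 1:** If the family does not contain cubes, apply Fact 2.2 and Theorem 2.

If it does contain cubes, take $z_i=2Je_i$. Extend the coordinate functionals from the range of $J$ to $X$ by the Hahn–Banach theorem. The points $\sigma_iz_i$ are all within $1+\zeta$ of $J\sigma$. Lemma 9, with $m\to\infty$ and $\zeta\to0$, shows that the threshold is at least 2. Fact 6.1 shows that it is at most 2. □

*The role of symmetry.*

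**Fact 7.1.** *There is a family of norms, each within a factor 3 of an $\ell_1$ norm, that has threshold 2.*

**Proof:** Take a basis $(e_\sigma)$ indexed by $\{-1,1\}^m$, and let $Q$ be the linear map with $Qe_\sigma=\sigma$. Define
$$\|x\|=\max\{\|Qx\|_\infty,\ \|x\|_1/3\}.$$
Choose $z_i$ to be a difference of two basis vectors with $Qz_i=2e_i$, and put $g_i(x)=(Qx)_i$. Then $\|\sigma_iz_i-e_\sigma\|\le1$. Apply Lemma 9 and Fact 6.1. □

These norms have cotype 2 with a uniform constant, so the family does not contain cubes. Theorem 1 therefore fails for general norms.

*Solving the sample is not enough.*

**Fact 7.2.** *For $s<m$, there are $m$ matrices with the following property in the trace norm. For any $s$ of them, some median is within a factor $1/(1-s^{-1/2})$ of optimal on those $s$, but costs at least $\sqrt2(1-s/m)$ times the optimum on all $m$.*

**Proof:** Index rows and columns by $\omega\in\{-1,1\}^m$, and divide the trace norm by $2^m$. Let $Z_i$ be the diagonal matrix with entries $\omega_i$. Each $Z_i$ is at distance 1 from the origin.

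Let $c$ be the permutation matrix that flips all the unsampled bits. If $i$ is sampled, then $Z_ic$ is a symmetric involution of trace zero, so $\|Z_i-c\|=1$. If $i$ is unsampled, then $(Z_i-c)^2=2\cdot\mathbf 1$, so $\|Z_i-c\|=\sqrt2$.

An optimal median for the sample may be taken diagonal, with entries in $[-1,1]$. Its mean cost is then at least $1-\mathbf E|\sum_{i\in S}\omega_i|/s\ge1-s^{-1/2}$. □

*The sample size.* We first construct an abstract problem with two centers, and then realize its losses as distances. The notation from here on is local.

Let $m$ be large and even, and put $\gamma=1/\lceil m^{1/q}\rceil$. Write avg for an average over $i\in\{1,\dots,m\}$.

By a random choice and Hoeffding's inequality, there is a family $\mathcal T$ of at least $e^{m/300}$ subsets of $\{1,\dots,m\}$, each of size $m/2$, whose pairwise intersections have size between $0.2m$ and $0.3m$. For $B\subseteq\mathcal T$, let $B^\pm$ consist of the members of $B$ and their complements. Let $\mathcal W$ be the convex hull of the indicator vectors of $\mathcal T^\pm$.

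A center is a point $(u_0,u)\in[0,1]\times[0,1]^m$. Each type of data point has a location and a loss. The loss is a function of the vector $v=(v_0,\dots,v_m)$ of absolute differences between the center and the location.

| Type | Location | Loss |
|---|---|---|
| upper anchor $j\in\{0,1\}$ | $(j,1,\dots,1)$ | $5v_0+\operatorname{avg}v_i$ |
| lower anchor $j\in\{0,1\}$ | $(j,0,\dots,0)$ | $5v_0+2\min_{w\in\mathcal W}\operatorname{avg}(v_i-w_i)^+$ |
| coordinate $i\in\{1,\dots,m\}$ | $0$ | $\gamma v_i$ |
| blocker $B\subseteq\mathcal T$ | $0$ | $\max_{\sigma\in B^\pm}\big(\frac2m\sum_{i\in\sigma}v_i-0.6\big)^+$ |

The empty blocker has loss zero. Each of the four anchors has weight 1, and the coordinate types share weight 1 equally. The blockers share weight 1 in a way that depends on a hidden set $\tau^*\in\mathcal T$. A random blocker omits $\tau^*$, and it contains every other member of $\mathcal T$ independently with probability $\gamma$.

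Each type pays the smaller of its losses at the two centers. The centers $(0,1_{\tau^*})$ and $(1,1-1_{\tau^*})$ have total weighted loss 1, all of it from the upper anchors.

**Lemma 10.** *Suppose two centers have total loss at most $1+\gamma/200$. Then their zeroth coordinates are at most $0.4$ and at least $0.6$, respectively, and the centers determine $\tau^*$.*

**Proof:** Each anchor has loss at most 2. So one center $(u_0,u)$ has $u_0\le0.4$ and serves both anchors with $j=0$. The other center $(u_0',u')$ has $u_0'\ge0.6$ and serves both anchors with $j=1$.

Let $w,w'\in\mathcal W$ attain the minima for the lower anchors. Since $\operatorname{avg}w_i=1/2$,
$$\operatorname{avg}(1-u_i)+2\operatorname{avg}(u_i-w_i)^+=\tfrac12+\operatorname{avg}|u_i-w_i|,$$
and likewise for $u'$. Put $\xi=1/200$. Adding the losses of the coordinate types and using $\gamma\le1$, we get
$$\operatorname{avg}|u_i-w_i|+\operatorname{avg}|u_i'-w_i'|+\operatorname{avg}\min(u_i,u_i')\le\xi.$$
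Hence $\operatorname{avg}w_iw_i'\le\operatorname{avg}\min(w_i,w_i')\le\xi$.

Regard $w$ and $w'$ as the mean indicators of independent random members of $\mathcal T^\pm$. Two members that are not complementary share at least $0.2m$ elements. So the two random sets are complementary with probability at least $1-5\xi$. It follows that some $\sigma$ has weight at least $1-5\xi$ in $w$, and that its complement has weight at least $1-10\xi$ in $w'$.

Thus $u$ and $u'$ are within average distance $11\xi$ of the indicators of $\sigma$ and of its complement. Every blocker $B$ with $\sigma\in B^\pm$ then loses at least $0.4-22\xi>0.2$ at both centers. Unless $\sigma$ is $\tau^*$ or its complement, these blockers have weight $\gamma$, and the total loss is too large.

Distinct indicators are at average distance at least $0.4$. So rounding $u$ to the nearest indicator reveals $\tau^*$. □

**Proof of Theorem 4:** *The norm.* Give each type $z$ a large number $L$ of extra coordinates $y_{z,1},\dots,y_{z,L}$. Put
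$$\|(v,y)\|_\circ=\Big(|v_0|^q+\operatorname{avg}|v_i|^q+\sum_{z,l}|y_{z,l}|^q\Big)^{1/q}.$$

Each loss is a maximum of affine functions $b+\langle g,v\rangle$ with $-1\le b\le0$, $g\ge0$ and $\langle g,|v|\rangle\le7\|(v,0)\|_\circ$. For the lower anchors, this follows from the minimax identity
$$\min_{w\in\mathcal W}\operatorname{avg}(v_i-w_i)^+=\max_{h\in[0,1]^m}\Big(\operatorname{avg}h_iv_i-\max_{w\in\mathcal W}\operatorname{avg}h_iw_i\Big).$$

Define $\|(v,y)\|$ to be the maximum of $\|(v,y)\|_\circ$ and all the quantities
$$\langle g,|v|\rangle+(16+b)|y_{z,l}|,$$
where $(b,g)$ is one of the affine functions of type $z$. This is an absolute norm, and it does not depend on $\tau^*$. It is within a factor 23 of $\|\cdot\|_\circ$, which has cotype $q$ with constant $\sqrt2$ by Khintchine's inequality. So its cotype constant is at most 33.

*The data.* The points of type $z$ have the location of $z$ as their first component. Their second components are spread equally over the $L$ unit vectors that belong to $z$. We call these points the *gadget*.

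A median with $y=0$ and first component in the cube is at distance exactly 16 plus the loss from each gadget point. Indeed, the other terms in the maximum are at most 14.

For an arbitrary median $(v,y)$, clip $v$ to the cube. Clipping increases no loss. The distance to a point with label $(z,l)$ is at least 16 plus the clipped loss, minus $16|y_{z,l}|$. If $\|y\|_q\le30$, this error averages to at most $480L^{-1/q}$ over $l$. If $\|y\|_q>30$, no error term is needed, because the distance exceeds 29 and losses on the cube are at most 7.

So under any assignment to two medians, the weighted cost of the gadget is at least 96 plus the clipped loss of that assignment, minus a term that tends to 0 as $L$ grows. The optimal weighted cost is at most 97.

By Lemma 10, the two clipped optimal medians have zeroth coordinates at most $0.4$ and at least $0.6$. Each of them serves weight at least 1, out of a total of 6. Otherwise anchors of weight at least 1 would be served by the wrong median, at loss at least 3.

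Increasing $\beta$ slightly if necessary, assume that it is rational. Let the gadget make up a fraction $6\beta/k$ of the data, and divide the rest equally among $k-2$ very remote locations. This data set is $\beta$-balanced, and any 2-approximation leaves at most two medians for the gadget.

*The reduction.* Choose $m=\Omega(\epsilon^{-q})$ so that $\gamma=\Theta(\epsilon)$ and $\gamma\ge20000\epsilon$. For large $L$, a $(1+\epsilon)$-approximation then has clipped loss at most $1+\gamma/200$. By Lemma 10, it reveals $\tau^*$.

Choose $\tau^*$ uniformly. Repeat each data point sufficiently many times, and order the data randomly. Then reading $s$ entries is as close as we like, in total variation, to drawing $s$ independent samples. By Markov's inequality, at most $h=4s\beta/k$ of these samples are blockers, with probability at least $3/4$.

Given the samples, $\tau^*$ is uniform among the members of $\mathcal T$ that lie in no sampled blocker. If there are $j\le h$ blockers, the number of other such members is binomial with parameters $|\mathcal T|-1$ and $(1-\gamma)^j$. The chance of identifying $\tau^*$ is therefore at most
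$$\frac1{|\mathcal T|(1-\gamma)^j}\le e^{-m/300+2\gamma h}.$$
Success probability $9/10$ requires $h=\Omega(m/\gamma)$. Hence $s=\Omega(k/(\beta\epsilon^{q+1}))$. □

## References

Ackermann, M. R., Blömer, J., & Sohler, C. (2010). Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms, 6*.

Ben-David, S. (2007). A framework for statistical clustering with constant time approximation algorithms for K-median and K-means clustering. *Machine Learning, 66*.

Bhatia, R. (2007). *Positive definite matrices*. Princeton University Press.

Birman, M. S., Koplienko, L. S., & Solomyak, M. Z. (1975). Estimates of the spectrum of a difference of fractional powers of self-adjoint operators. *Izvestiya VUZ. Matematika*.

Breiman, L. (1996). Bagging predictors. *Machine Learning, 24*.

Buhai, R.-D., Cohen-Addad, V., Fleischmann, H., Gupta, A., Jubés Monforte, A., Pittu, M. R., Stouras, M., Svensson, O., & Vogl, L. (2026). A better-than-2 approximation for k-median, Parts I and II. arXiv:2610.18144 and arXiv:2610.17172.

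Carmel, A., & Krauthgamer, R. (2026). Coresets for k-means: When does uniform sampling suffice? arXiv:2610.31491.

Carmon, D., Livni, R., & Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

Cohen-Addad, V., Grandoni, F., Lee, E., Schwiegelshohn, C., & Svensson, O. (2025). A (2+ε)-approximation algorithm for metric k-median. arXiv:2503.10972.

Czumaj, A., & Sohler, C. (2007). Sublinear-time approximation algorithms for clustering via random sampling. *Random Structures & Algorithms, 30*.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Proc. NIPS*.

Huang, L., Jiang, S. H.-C., & Lou, J. (2023). The power of uniform sampling for k-median. arXiv:2302.11339.

Ivanov, G. (2026). On Banach spaces with the Helly approximation property. arXiv:2603.22743.

Klochkov, Y., Kroshnin, A., & Zhivotovskiy, N. (2021). Robust k-means clustering for distributions with two moments. *Annals of Statistics, 49*.

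Kumar, A., Sabharwal, Y., & Sen, S. (2010). Linear-time approximation schemes for clustering problems in any dimensions. *Journal of the ACM, 57*.

Littlestone, N., & Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Maurey, B., & Pisier, G. (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica, 58*.

Meyerson, A., O'Callaghan, L., & Plotkin, S. (2004). A k-median algorithm with running time independent of data size. *Machine Learning, 56*, 61–87.

Mishra, N., Oblinger, D., & Pitt, L. (2001). Sublinear time approximate clustering. In *Proc. SODA*.

OpenAI (2026). The approximation threshold for metric k-median. Preprint, github.com/openai/math.

Pisier, G. (1986). Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations. *Mathematische Annalen, 276*.

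Pisier, G. (1989). *The volume of convex bodies and Banach space geometry*. Cambridge University Press.

Shalev-Shwartz, S., Shamir, O., Srebro, N., & Sridharan, K. (2010). Learnability, stability and uniform convergence. *Journal of Machine Learning Research, 11*.

Soloff, J. A., Barber, R. F., & Willett, R. (2024). Stability via resampling: Statistical problems beyond the real line. arXiv:2405.09511.

Srebro, N., Sridharan, K., & Tewari, A. (2011). On the universality of online mirror descent. In *Proc. NIPS*.

Tomczak-Jaegermann, N. (1974). The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$ ($1\le p<\infty$). *Studia Mathematica, 50*.
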